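# Limits of variance estimation under one-per-stratum spatial sampling of Hölder functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total of an attribute over a planar region is often estimated from one random site in each of $n$ strata, which leaves no replication for estimating the variance. The resulting loss is determined for Hölder attributes of index $\alpha<1$. The region is a bi-Lipschitz image of a disc, and the strata are nonrandom, of equal size and regular shape, and ordered so that consecutive strata are close. Let $\kappa=(1-\alpha)/(2\alpha)$. An estimator which never understates the order of the variance must overstate it by any prescribed factor $o(n^\kappa)$, for some fixed attribute and along a subsequence. The worst-case relative bias of the successive-difference estimator of Barabesi, Franceschi and Marcheselli (2012) has exactly the exponent $\kappa$. This improves their bound for $\alpha>1/2$ and disproves it for $\alpha<1/2$. The optimal factor is also found when $k\le n$ supplementary sites are allowed. Ratio-consistent estimation on the whole class is possible if and only if $\alpha\ge1/2$ and $k$ is at least of order $n^\kappa$ for adaptive sites, or $n^{(1+2\alpha)\kappa}$ for preassigned sites. Unbiased estimators attain both thresholds, and the lower bounds extend to the length of confidence intervals.

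## 1. Introduction

A survey of an attribute spread over a region is expected to report a standard error along with its estimate. In the design-based approach, the attribute is a fixed bounded function $y$ on a planar region $A$, and only the sample sites are random [Cordy (1993)]. The usual target is

$$T=\int_A y(u)\,du .$$

Under "one-per-stratum" Stratified Sampling (SS), the region is divided into $n$ strata and one uniform site is drawn in each, independently. The same scheme is used in Monte Carlo integration [Haber (1966)]. Its precision depends on the variation of $y$ within the strata, which a single site per stratum does not display.

A first remedy compares different strata. This leads to collapsed-strata estimators [Cochran (1977)] and to their kernel and graph versions [Breidt, Opsomer and Sanchez-Borrego (2016), Bai et al. (2026)]. For observations with heterogeneous means, Yap (2026) studies optimal conservative estimators among quadratic forms. A second remedy relies on smoothness. For smooth functions on a regular tessellation, the variance has an explicit asymptotic form [see, e.g., He and Zhu (2019)] and may be estimated consistently [Barabesi and Marcheselli (2003, 2008)]. A third remedy changes the design, by randomizing the stratum boundaries [Fuller (1970), Stevens (1997)] or by replicating the sample [see, e.g., Chopin and Gerber (2024)]. Partial replication is familiar in model-based geostatistics [Diggle and Lophaven (2006)].

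The closest work is Barabesi, Franceschi and Marcheselli (2012), referred to below as BFM. For Hölder functions of index $\alpha$, they prove that the SS variance is $O(n^{-1-\alpha})$. They propose a positively biased variance estimator based on successive differences and state that its relative bias is $O(n^{1-\alpha})$. For consistent estimation they turn to two sites per stratum. This leaves two questions: whether a diverging overestimation is unavoidable, and how much replication is needed to remove it.

Both questions are answered here for $0<\alpha<1$, under the geometric conditions of Section 2. Section 3 shows that the correct exponent is

$$\kappa=\frac{1-\alpha}{2\alpha}$$

and that no conservative estimator improves on it. Section 4 gives the optimal overestimation factor for any number $k\le n$ of supplementary sites, together with a necessary and sufficient condition for consistency. Section 5 deals with confidence intervals. The lower bounds apply to arbitrary measurable procedures and, as in BFM, the function $y$ stays fixed as $n$ increases.

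The proofs are in the Appendix. They use three familiar devices: random perturbations hidden from the sample [Bakhvalov (1959)], comparison of two hypotheses to bound the length of an interval [Low (1997)], and superposition of scales to obtain a single unfavorable function [see, e.g., Antos and Lugosi (1998)]. The particular difficulty is that observations are noiseless, so even a very small fine-scale perturbation could disclose the coarser ones. This is prevented by letting the finer scales act on the coarser ones only through a displacement of the sites.

## 2. Spatial total estimation

Let $A$ be a bi-Lipschitz image of a closed disc, such as a convex body or a simple polygon. Area is denoted by $a(\cdot)$, with units chosen so that $a(A)=1$. For each $n$ in an infinite set of integers, let $A_1,\ldots,A_n$ be a nonrandom partition of $A$ into Borel sets of area $1/n$. Put $h=n^{-1/2}$. It is assumed throughout that, for a constant $b$,

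$$\operatorname{diam}(A_i\cup A_{i+1})\le bh,\qquad i=1,\ldots,n-1,\tag{2.1}$$

and

$$a\{u\in A_i:\operatorname{dist}(u,\mathbb R^2\setminus A_i)\le w\}\le bhw,\qquad w>0,\quad i=1,\ldots,n.\tag{2.2}$$

Condition (2.1) combines conditions (2.3) and (3.3) of BFM. Condition (2.2) excludes very ragged strata and is used only for the impossibility results. Convex strata satisfying (2.1) also satisfy (2.2), after enlarging $b$. The simplest example is the square grid on the unit square, numbered back and forth along the rows.

Fix $\alpha\in(0,1)$. Let $\mathcal H_\alpha$ be the class of nonconstant functions on $A$ such that

$$|y(u)-y(v)|\le H\|u-v\|^\alpha,\qquad u,v\in A,$$

for some finite $H$. Procedures may depend on $\alpha$, but $H$ is unknown.

Let the sites $V_i$ be independent and uniform on the $A_i$, and write $X_i=y(V_i)$. The usual unbiased estimator of $T$ and its variance are

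$$\widehat T_n=\frac1n\sum_{i=1}^nX_i,\qquad \sigma_n^2=\frac{s_n^2}{n^2},\qquad s_n^2=s_n(y)^2=\sum_{i=1}^n\operatorname{Var}[X_i].$$

To assess relative errors one must know how small $\sigma_n^2$ can be. For every $y\in\mathcal H_\alpha$,

$$n^{2+\kappa}\sigma_n^2\to\infty\tag{2.3}$$

(Result 1 in the Appendix). Conversely, for each positive sequence $\rho_n=o(n^\kappa)$, some $y\in\mathcal H_\alpha$ satisfies

$$\liminf_n\rho_n\,n^2\sigma_n^2=0\tag{2.4}$$

(Result 6 in the Appendix). Hence the bound $\sigma_n^2\ge cn^{-2}$ asserted in Remark 1 of BFM fails on $\mathcal H_\alpha$ for every $\alpha<1$. Their bound on the relative bias was derived from that assertion.

## 3. Variance estimation

The successive-difference estimator of BFM is

$$\widetilde\sigma_n^2=\frac1{2n^2}\Bigl(X_1^2+\sum_{i=1}^{n-1}(X_i-X_{i+1})^2+X_n^2\Bigr).$$

With $T_i=\int_{A_i}y$, its bias is

$$\mathrm B[\widetilde\sigma_n^2]=\frac12\Bigl(T_1^2+\sum_{i=1}^{n-1}(T_i-T_{i+1})^2+T_n^2\Bigr).\tag{3.1}$$

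For every $y\in\mathcal H_\alpha$,

$$\frac{\mathrm B[\widetilde\sigma_n^2]}{\sigma_n^2}=o(n^\kappa),\tag{3.2}$$

while no bound $O(\rho_n)$ with $\rho_n=o(n^\kappa)$ holds for all $y\in\mathcal H_\alpha$ (Results 1 and 6 in the Appendix). Thus the order $O(n^{1-\alpha})$ is improved by a power of $n$ when $\alpha>1/2$ and is false when $\alpha<1/2$.

This behavior is forced by the design. Call a sequence of nonnegative estimators $\widehat v_n$ *order-conservative* if

$$\sigma_n^2=O_P(\widehat v_n)\qquad\text{for every }y\in\mathcal H_\alpha .$$

This is a weak requirement, since it permits underestimation by any constant factor. Say that $\widehat v_n$ has *inflation at most* $\rho_n$ if

$$\widehat v_n=O_P(\rho_n\sigma_n^2)\qquad\text{for every }y\in\mathcal H_\alpha .$$

Finally, call it *consistent* if $\widehat v_n/\sigma_n^2\to1$ in probability for every $y\in\mathcal H_\alpha$. None of these definitions requires uniformity in $y$.

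Let $\widehat v_n$ be any order-conservative estimator based on the sites, the observed values and auxiliary randomization. If $1\le\rho_n=o(n^\kappa)$, there is a fixed $y\in\mathcal H_\alpha$ such that

$$\limsup_nP_y(\widehat v_n>\rho_n\sigma_n^2)=1\tag{3.3}$$

(Result 6 in the Appendix). In particular, the SS sample alone admits no consistent variance estimator, however close $\alpha$ is to one.

## 4. Variance estimation with supplementary sites

Suppose that $y$ may also be observed at $k=k_n$ further points of $A$, where $0\le k\le n$. The target is still $\sigma_n^2$. The supplementary sites are *adaptive* if each may depend on all earlier sites and values. They are *preassigned* if they may depend on $V_1,\ldots,V_n$ but on no value of $y$. All rules are measurable and may be randomized. Put

$$\beta=\begin{cases}1&\text{for adaptive sites,}\\ 1/(1+2\alpha)&\text{for preassigned sites,}\end{cases}$$

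and

$$e_n=(k_n+1)^{-\beta}+n^{-\alpha},\qquad \Delta_n=n^\kappa e_n .$$

The main finding is the following (Results 2, 3 and 6 in the Appendix). *For either kind of supplementary sites and any sequence $\rho_n\ge1$, an order-conservative estimator with inflation at most $\rho_n$ exists if and only if*

$$\Delta_n=O(\rho_n).\tag{4.1}$$

*A consistent estimator exists if and only if $\Delta_n=O(1)$, that is, if and only if*

$$\alpha\ge\tfrac12\qquad\text{and}\qquad\liminf_n\,k_n\,n^{-\kappa/\beta}>0.\tag{4.2}$$

The last equivalence holds because $\kappa\le\alpha$ precisely when $\alpha\ge1/2$. Some of the resulting orders are shown below.

| $\alpha$ | Optimal inflation for $k=0$ | Adaptive sites needed for consistency | Preassigned sites needed for consistency |
|---|---|---|---|
| $3/4$ | $n^{1/6}$ | $n^{1/6}$ | $n^{5/12}$ |
| $2/3$ | $n^{1/4}$ | $n^{1/4}$ | $n^{7/12}$ |
| $1/2$ | $n^{1/2}$ | $n^{1/2}$ | $n$ |
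| $1/3$ | $n$ | no $k\le n$ suffices | no $k\le n$ suffices |

The adaptive threshold is attained by a multiplicative correction of the successive differences. Let $i^*=i+1$ for $i<n$ and $n^*=n-1$. Define

$$R_i=(X_i-X_{i^*})^2,\qquad R=\sum_{i=1}^nR_i,\qquad g(x,x',z)=\frac{(x-x')^2}{(x-z)^2+(x'-z)^2},$$

with $0/0=0$, so that $0\le g\le2$. For $k\ge1$, draw labels $I_1,\ldots,I_k$ independently with probabilities $R_i/R$, in the manner of Hansen and Hurwitz (1943). Let $X'_{(t)}$ be the value of $y$ at a new uniform site in $A_{I_t}$, and set

$$\widehat\sigma_{n,k}^2=\frac{R}{n^2}\cdot\frac1k\sum_{t=1}^kg\bigl(X_{I_t},X'_{(t)},X_{I_t^*}\bigr).\tag{4.3}$$

If $R=0$, the estimate is zero. This estimator involves neither $\alpha$ nor $H$, and it is exactly unbiased for every bounded measurable $y$. For $y\in\mathcal H_\alpha$,

$$\operatorname{Var}\bigl[\widehat\sigma_{n,k}^2/\sigma_n^2\bigr]=o\bigl(n^\kappa/k+n^{\kappa-\alpha}\bigr)\tag{4.4}$$

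(Result 2 in the Appendix).

The preassigned threshold is attained by placing a second site in a simple random sample of $k$ strata (Result 3 in the Appendix). For $k=n$ this is the "two-per-stratum" scheme, whose total estimator has variance $\sigma_n^2/2$. By (4.2), even that scheme admits no estimator which is consistent, in the ratio sense, on all of $\mathcal H_\alpha$ when $\alpha<1/2$.

## 5. Interval estimation

The loss cannot be avoided by constructing a confidence interval without a variance estimator. Let $J_n$ be any interval computed from the $n+k_n$ observations, not necessarily centered at $\widehat T_n$, and let $|J_n|$ be its length. Suppose that, for some $\gamma\in[0,1/2)$,

$$\liminf_nP_y(T\in J_n)\ge1-\gamma\qquad\text{for every }y\in\mathcal H_\alpha .\tag{5.1}$$

If $\rho_n\ge1$ and $\liminf_n\rho_n/\Delta_n=0$, then some $y\in\mathcal H_\alpha$ satisfies

$$\limsup_nP_y\bigl(|J_n|^2>\rho_n\sigma_n^2\bigr)\ge1-2\gamma\tag{5.2}$$

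(Result 5 in the Appendix). This function may be taken arbitrarily close, in Hölder norm, to any given nonconstant Lipschitz function.

The bound is sharp up to an arbitrarily slowly increasing factor. Indeed, let $\lambda_n\to\infty$ and let $\widehat v_n$ be the order-conservative estimator of Result 3. By Chebyshev's inequality, the interval $\widehat T_n\pm(\lambda_n\widehat v_n)^{1/2}$ has coverage tending to one. Its squared length is $O_P(\lambda_n(1+\Delta_n)\sigma_n^2)$.

## 6. Concluding remarks

Without replication, a function which is nearly constant on each stratum cannot be distinguished from one which varies within the strata. The Hölder condition limits how abruptly the first function can pass from one level to the next, and this determines $\kappa$. The term $(k+1)^{-\beta}$ in $e_n$ measures the ambiguity left after $k$ further visits. The term $n^{-\alpha}$ accounts for a small peak which every site misses.

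For $1/2\le\alpha<1$, the estimator (4.3) is unbiased and consistent with only $O(\sqrt n)$ supplementary sites. It leaves the one-per-stratum estimator of the total unchanged.

The impossibility results are worst-case statements about the whole class $\mathcal H_\alpha$. The unfavorable functions are built from the given strata and act along a subsequence of sample sizes, although Remark 1 in the Appendix gives a version for every large $n$. No lower bound is claimed for randomly shifted strata or for narrower families, such as the line-intercept densities used in canopy surveys.

## Appendix

The letters $c$ and $C$ denote positive constants independent of $n$. In Results 1–3 they may depend on $y$. In Results 4 and 5 they depend only on $A$, $b$ and $\alpha$. The functional $s_n(\cdot)$ is a seminorm.

**Result 1.** *Let $y\in\mathcal H_\alpha$. For every $\delta>0$,*

$$\mathrm E\Bigl[\sum_iR_i1\{R_i>\delta^2\}\Bigr]\le Ch\,\delta^{-1/\alpha}s_n^2.\tag{A.1}$$

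*Moreover,*

$$n^\kappa s_n^2\to\infty,\qquad \mathrm E[R]=o(n^\kappa s_n^2).\tag{A.2}$$

*In particular, (2.3) and (3.2) hold.*

A bi-Lipschitz change of variables preserves the Hölder class and changes distances and areas by bounded factors. Since $\operatorname{Var}[X_i]=\min_t\mathrm E[(X_i-t)^2]$, it also changes $s_n^2$ and the expectations above by bounded factors. Hence we may take $A$ to be a disc, with strata of area between $c/n$ and $C/n$ satisfying (2.1).

Let $p=2+1/\alpha$, and let $\bar y$ equal $\mathrm E[X_i]$ on $A_i$. Fix $u,v\in A$ with $\|u-v\|\le bh$ and $D=|y(u)-y(v)|>0$. Every stratum meeting the segment $[u,v]$ lies within distance $2bh$ of $u$. Thus $\bar y$ takes at most $N$ values on the segment, where $N$ is a constant.

These values cut the interval between $y(u)$ and $y(v)$ into at most $N+1$ pieces. The midpoint of the longest piece is at distance at least $d=D/(2N+2)$ from each of these values and from $y(u)$ and $y(v)$. By continuity, this midpoint equals $y(z)$ for some $z\in[u,v]$.

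Put $r=(d/(2H))^{1/\alpha}$. Both endpoints of the segment are farther than $r$ from $z$. On the part of the segment within distance $r$ of $z$, we have $|y-\bar y|\ge d/2$. Consequently,

$$cD^p\le 2r\,\frac{d^2}4\le bh\int_0^1(y-\bar y)^2\bigl(u+t(v-u)\bigr)\,dt .$$

Integrating first over $u$ with $v-u$ fixed, and then over $v-u$, gives

$$\iint_{\|u-v\|\le bh}|y(u)-y(v)|^p\,du\,dv\le Ch^3\int_A(y-\bar y)^2\le Ch^5s_n^2.\tag{A.3}$$

By (2.1), the disjoint sets $A_i\times A_{i+1}$ lie in the domain of integration. Therefore

$$\sum_i\mathrm E[R_i^{p/2}]\le Cn^2h^5s_n^2=Chs_n^2 .$$

This proves (A.1), since $R_i1\{R_i>\delta^2\}\le\delta^{-1/\alpha}R_i^{p/2}$.

We next show that every $f$ in the Sobolev space $W^{1,2}(A)$ satisfies

$$\liminf_ns_n(f)\ge c\|\nabla f\|_2.\tag{A.4}$$

A strip of width $\varepsilon h$ meets a stratum in area at most $\varepsilon bh^2$. For a small constant $\varepsilon$, this is at most half of the stratum. Hence a linear function with gradient $G$ has variance at least $c\|G\|^2h^2$ on each stratum. For continuously differentiable $f$, (A.4) follows by Taylor expansion and Riemann sums. It extends to $W^{1,2}(A)$ by density, because

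$$s_n(f)^2\le Cn^2\iint_{\|u-v\|\le bh}(f(u)-f(v))^2\,du\,dv\le C\|\nabla f\|_2^2 ,$$

and none of these constants depends on $f$.

The following fact is Theorem 2 of Bourgain, Brezis and Mironescu (2001), applied with kernels proportional to $\|z\|^p1\{\|z\|\le t\}$. If $1<p<\infty$, $f\in L^p(A)$ and

$$\liminf_{t\to0}\,t^{-p-2}\iint_{\|u-v\|\le t}|f(u)-f(v)|^p\,du\,dv<\infty,$$

then $f\in W^{1,p}(A)$.

Suppose that $n^\kappa s_n^2$ is bounded along a subsequence. Since $h^{3-p}=n^\kappa$, inequality (A.3) and the quoted fact give $y\in W^{1,p}(A)\subset W^{1,2}(A)$. As $y$ is nonconstant, (A.4) gives $\liminf_ns_n>0$. This contradicts the supposition, because $\kappa>0$. Thus $n^\kappa s_n^2\to\infty$.

For any $L>0$, (A.1) with $\delta=Lh$ yields

$$\mathrm E[R]\le L^2+CL^{-1/\alpha}n^\kappa s_n^2 .$$

Divide by $n^\kappa s_n^2$, let $n\to\infty$ and then let $L\to\infty$. This completes the proof of (A.2). Finally, (3.2) follows from $2n^2\widetilde\sigma_n^2\le C+R$.

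**Result 2.** *The estimator (4.3) is unbiased for every bounded measurable $y$, and it satisfies (4.4) for $y\in\mathcal H_\alpha$. Hence it is consistent under (4.2) with $\beta=1$.*

Let $\mathrm E_*$ and $\operatorname{Var}_*$ denote moments given $V_1,\ldots,V_n$. Let $X_i'$ be an independent copy of $X_i$, and put

$$Q_i=R_i\,\mathrm E_*[g(X_i,X_i',X_{i^*})],\qquad Q=\sum_iQ_i .$$

Then $0\le Q_i\le2R_i$. The function $g$ is symmetric in its first two arguments and satisfies

$$\bigl((x-z)^2+(x'-z)^2\bigr)g(x,x',z)=(x-x')^2 .$$

Exchanging $X_i$ and $X_i'$ therefore gives $\mathrm E[Q_i]=\frac12\mathrm E[(X_i-X_i')^2]=\operatorname{Var}[X_i]$. Thus $\mathrm E[Q]=s_n^2$.

Put $W=n^2\widehat\sigma_{n,k}^2$. Given $V_1,\ldots,V_n$, this is the average of $k$ independent variables with values in $[0,2R]$ and mean $Q$. Hence

$$\mathrm E_*[W]=Q,\qquad\operatorname{Var}_*[W]\le2RQ/k,\tag{A.5}$$

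and unbiasedness follows.

If $y\in\mathcal H_\alpha$, then $R_i$ and $Q_i$ are at most $Cn^{-\alpha}$. Both are nonnegative functions of $(X_i,X_{i^*})$, and each such pair shares a variable with at most three others. It follows that

$$\operatorname{Var}[Q]\le Cn^{-\alpha}s_n^2,\qquad\operatorname{Cov}[R,Q]\le Cn^{-\alpha}s_n^2.\tag{A.6}$$

By (A.5) and (A.6),

$$\operatorname{Var}[W]\le Cs_n^2\bigl(\mathrm E[R]/k+n^{-\alpha}\bigr).$$

Dividing by $s_n^4$ and using (A.2) proves (4.4).

**Result 3.** *For either kind of supplementary sites, there is an order-conservative estimator with $\mathrm E[\widehat v_n]\le C(1+\Delta_n)\sigma_n^2$ for every $y\in\mathcal H_\alpha$. With preassigned sites, there is an unbiased consistent estimator whenever (4.2) holds.*

If $U\ge0$ and $\operatorname{Var}[U]\le\tau\mathrm E[U]$, Chebyshev's inequality gives

$$P\bigl(\mathrm E[U]>2U+2\lambda\tau\bigr)\le\frac{\tau\mathrm E[U]}{(\mathrm E[U]/2+\lambda\tau)^2}\le\frac1{2\lambda},\qquad\lambda>0.\tag{A.7}$$

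The probability is zero in the degenerate cases $\tau=0$ and $\mathrm E[U]=0$. By (A.6) and (A.7), $s_n^2=O_P(Q+n^{-\alpha})$.

Suppose that a statistic $W\ge0$ and a quantity $\tau\ge0$ computed from the first $n$ observations satisfy

$$\mathrm E_*[W]\ge Q,\qquad\operatorname{Var}_*[W]\le\tau\mathrm E_*[W].\tag{A.8}$$

Applying (A.7) conditionally gives $Q=O_P(W+\tau)$. Therefore

$$\widehat v_n=n^{-2}(W+\tau+n^{-\alpha})$$

is order-conservative.

If $k=0$, take $W=2R$ and $\tau=0$. For $k\ge1$ adaptive sites, take $W$ as in Result 2 and $\tau=2R/k$. In both cases, the bound on $\mathrm E[\widehat v_n]$ follows from (A.2).

For $k\ge1$ preassigned sites, draw $I_1,\ldots,I_k$ independently and uniformly, and place a new uniform site in each selected stratum. With $\delta^2=k^{1-\beta}/n$, put

$$W=\frac nk\sum_{t=1}^kR_{I_t}\,g\bigl(X_{I_t},X'_{(t)},X_{I_t^*}\bigr)1\{R_{I_t}\le\delta^2\}+2\sum_iR_i1\{R_i>\delta^2\}.$$

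Then (A.8) holds with $\tau=2n\delta^2/k=2k^{-\beta}$. Since $1-\beta=2\alpha\beta$, inequality (A.1) gives

$$\mathrm E[W]\le s_n^2+Ch\delta^{-1/\alpha}s_n^2=(1+Cn^\kappa k^{-\beta})s_n^2 .$$

Together with (A.2), this proves the bound on $\mathrm E[\widehat v_n]$.

For the last assertion, select a simple random sample $S$ of $k$ strata without replacement. Observe a second value $X_i'$ in each, and put

$$W^\circ=\frac n{2k}\sum_{i\in S}(X_i-X_i')^2 .$$

Then $\mathrm E[W^\circ]=s_n^2$. The variables $1\{i\in S\}(X_i-X_i')^2$ have nonpositive covariances, and each is at most $Cn^{-\alpha}$. Thus

$$\operatorname{Var}[W^\circ/s_n^2]\le\frac{Cn^{1-\alpha}}{ks_n^2}=o\bigl(n^{1-\alpha+\kappa}/k\bigr).$$

Since $1-\alpha+\kappa=\kappa/\beta$, the estimator $W^\circ/n^2$ is consistent under (4.2).

For the remaining results, functions are defined on all of $\mathbb R^2$. Write $[f]_\alpha$ for the least Hölder constant of $f$. A bounded Lipschitz function satisfies

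$$[f]_\alpha\le(2\|f\|_\infty)^{1-\alpha}\operatorname{Lip}(f)^\alpha.\tag{A.9}$$

For $w>0$, let

$$\chi_{i,w}(u)=\min\bigl\{1,\ \bigl(\operatorname{dist}(u,\mathbb R^2\setminus A_i)/w-1\bigr)_+\bigr\}.$$

This function is $1/w$-Lipschitz and vanishes within distance $w$ of the complement of $A_i$. By (2.2), it equals one on $A_i$ except on a fraction at most $2bw/h$ of that stratum.

**Result 4.** *Let $n\to\infty$ along a sequence on which $\Delta_n\to\infty$, and fix $\eta\in(0,1/2]$. For each large $n$ there are a number $r>0$ and two random functions $Z^0,Z^1$, whose Lipschitz constants have a nonrandom bound depending on $n$, with the following properties.*

*(a) For $\theta=0,1$, $\|Z^\theta\|_\infty\le\eta h^\alpha$ and $[Z^\theta]_\alpha\le C\eta$.*

*(b) $s_n(Z^0)^2\le C\eta^{-1/\alpha}n^{-\kappa}$.*

*(c) Let $u_1,\ldots,u_n$ be fixed points with $\operatorname{dist}(u_i,A_i)\le r$. Let $k$ further points be selected by a deterministic rule of the kind under study, adaptive or preassigned. Then $Z^0$ and $Z^1$ can be coupled so that, with probability at least $1-C\eta$, they produce the same $n+k$ points and values, while*

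$$\Bigl|\int_A(Z^1-Z^0)\Bigr|\ge\frac{\eta^3\sqrt{e_n}}n.\tag{A.10}$$

*Case 1: $(k+1)^{-\beta}\le n^{-\alpha}$.* Let $\zeta$ be uniform on a fixed closed disc in the interior of $A$. Put $t=\sqrt\eta\,h$ and

$$Z^0=0,\qquad Z^1(u)=\eta t^\alpha\bigl(1-\|u-\zeta\|/t\bigr)_+ .$$

Properties (a) and (b) are immediate, and any $r$ may be used.

The at most $2n$ points visited for $Z^0$ do not depend on $\zeta$. The probability that one of them is within distance $t$ of $\zeta$ is at most $Cnt^2=C\eta$. If none is, the two runs coincide. For large $n$,

$$\int_AZ^1=\frac\pi3\,\eta^{2+\alpha/2}n^{-1-\alpha/2}.$$

This gives (A.10), since $e_n\le2n^{-\alpha}$ and $\eta\le1/2$.

*Case 2: $(k+1)^{-\beta}>n^{-\alpha}$.* Here $(k+1)^\beta<n^\alpha$. Also $(k+1)^\beta=o(n^\kappa)$, because $\Delta_n\to\infty$. For adaptive sites, or when $\alpha<1/2$, we have $\alpha<\beta$. In the remaining case we have $\kappa\le\beta$. Hence $k=o(n)$ in every case. Put

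$$m=\Bigl\lceil\frac{\eta n}{k+1}\Bigr\rceil,\qquad\delta^2=\frac{(k+1)^{1-\beta}}n,\qquad r=w=(\delta/\eta)^{1/\alpha}.$$

Then $m\to\infty$, and $m\le2\eta n/(k+1)\le n$ for large $n$. Moreover,

$$\frac wh=\begin{cases}\eta^{-1/\alpha}n^{-\kappa}&\text{for adaptive sites,}\\ \eta^{-1/\alpha}n^{-\kappa}(k+1)^\beta&\text{for preassigned sites,}\end{cases}\tag{A.11}$$

so that $w/h\to0$.

Let $K$ be a uniformly chosen set of $m$ stratum labels. Let $M=\{1,\ldots,n\}$ for adaptive sites and $M=K$ for preassigned sites. Let $\xi_1,\ldots,\xi_n$ be independent uniform angles, independent of $K$. With $x(u)$ the first coordinate of $u$, define

$$Z^\theta(u)=\delta\sum_{i\in M}\chi_{i,w}(u)\cos\bigl(\xi_i+\theta\,1\{i\in K\}\,x(u)/h\bigr).$$

The summands have disjoint supports. Thus $\|Z^\theta\|_\infty\le\delta=\eta w^\alpha$ and $\operatorname{Lip}(Z^\theta)\le C\delta/w$, and (a) follows from (A.9).

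For $i\in M$, the function $Z^0$ is constant on the part of $A_i$ where $\chi_{i,w}=1$. Hence

$$s_n(Z^0)^2\le2b\,|M|\,\delta^2w/h .$$

The product $|M|\delta^2$ equals $1$ for adaptive sites and is at most $(k+1)^{-\beta}$ for preassigned sites. So (b) follows from (A.11).

For (c), construct $Z^1$ with $\xi_i$ replaced by $\xi_i-x(u_i)/h$ for each $i\in K$. This does not change its law. Since $\chi_{l,w}(u_i)=0$ for $l\ne i$, the two functions now agree at every $u_i$. They also agree outside the strata labeled by $K$.

The supplementary points selected for $Z^0$ are independent of $K$. For adaptive sites this holds because $Z^0$ does not involve $K$, while preassigned points are fixed. The probability that one of these points lies in a stratum labeled by $K$ is therefore at most $km/n\le2\eta$. Outside this event the two runs coincide, by induction on the points.

It remains to compare the integrals. With $\phi_i(u)=(x(u)-x(u_i))/h$,

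$$\int_A(Z^1-Z^0)=-\delta\sum_{i\in K}\bigl(d_i\cos\xi_i+d_i'\sin\xi_i\bigr),$$

where $d_i=\int\chi_{i,w}(1-\cos\phi_i)$ and $d_i'=\int\chi_{i,w}\sin\phi_i$.

Since $A_i$ lies in a square of side $bh$, the part of $A_i$ where $1-\cos\phi_i\le t$ has area at most $C\sqrt t/n$. For a small constant $t$ this is at most $1/(4n)$. For large $n$, the part where $\chi_{i,w}<1$ also has area at most $1/(4n)$. Hence $d_i\ge c/n$.

Given $K$, the $m$ summands are thus independent and centered, are bounded by $C/n$, and have variances at least $c/n^2$. By the Berry–Esseen inequality, for large $n$,

$$P\Bigl(\Bigl|\int_A(Z^1-Z^0)\Bigr|<\frac{\eta\delta\sqrt m}n\Bigr)\le C\eta+\frac C{\sqrt m}\le 2C\eta .$$

Finally, $m\delta^2\ge\eta(k+1)^{-\beta}\ge\eta e_n/2$, which proves (A.10).

**Result 5.** *Suppose that (5.1) holds, $\rho_n\ge1$ and $\liminf_n\rho_n/\Delta_n=0$. Let $y_0$ be a nonconstant Lipschitz function on $A$. Then every neighborhood of $y_0$ in the norm $\|\cdot\|_\infty+[\cdot]_\alpha$ contains a function $y\in\mathcal H_\alpha$ satisfying (5.2).*

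*Construction.* Restrict $n$ to a sequence on which $\rho_n/\Delta_n\to0$, so that $\Delta_n\to\infty$. Let $Y_0$ be a Lipschitz extension of $y_0$ to $\mathbb R^2$, and fix a small $\varepsilon\in(0,1)$. Let $\theta_1,\theta_2,\ldots$ be independent and uniform on $\{0,1\}$.

Suppose that a random function $Y_{j-1}$ has been defined, with Lipschitz constant at most a nonrandom number $\Lambda_j\ge1$. Put $\eta_j=\varepsilon2^{-j}/\Lambda_j$. For a large nonrandom $n_j$, specified below, put $h_j=n_j^{-1/2}$ and $w_j=(h_j/\eta_j)^{1/\alpha}$. Choose a point $z_i$ in each of the $n_j$ strata and define

$$\psi_j(u)=u+\sum_{i=1}^{n_j}\chi_{i,w_j}(u)(z_i-u).$$

This map sends most of the $i$th stratum to $z_i$ and moves no point by more than $bh_j$. Since $\alpha<1$, we have $w_j\le h_j$ for large $n_j$, and then $\psi_j$ has Lipschitz constant at most $L_j=Ch_j/w_j$, with $L_j\ge1$.

Take $Z_j^0$, $Z_j^1$ and $r_j$ from Result 4 for $(n_j,\eta_j)$, with the random functions independent of the $\theta$'s and of all other stages. Set

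$$Y_j=Y_{j-1}\circ\psi_j+Z_j^{\theta_j}.$$

By (A.9) and Result 4(a),

$$\|Y_j-Y_{j-1}\|_\infty+[Y_j-Y_{j-1}]_\alpha\le C\Lambda_j\eta_j=C\varepsilon2^{-j}.\tag{A.12}$$

In addition, $\|Y_j-Y_{j-1}\|_\infty\le b\Lambda_jh_j+h_j^\alpha$, which tends to zero as $n_j$ increases. Define

$$\ell_j=\frac{\eta_j^3\sqrt{e_{n_j}}}{2n_j},\qquad\varepsilon_j=\min\bigl\{\ell_j/2,\ n_j^{-(1+\kappa)/2}\bigr\}.$$

Choose $n_j>n_{j-1}$ so large that, for every $l<j$,

$$b\Lambda_jh_j+h_j^\alpha\le2^{-j}\varepsilon_l,\qquad bh_j\le2^{-j}r_l,\qquad bh_jL_1\cdots L_{j-1}\le2^{-j}.\tag{A.13}$$

One further requirement on $n_j$ is imposed in (A.14).

By (A.12), $Y_j$ converges to a Hölder function $Y$ within distance $C\varepsilon$ of $y_0$. For small $\varepsilon$, every realization of $Y$ belongs to $\mathcal H_\alpha$ and to the given neighborhood. By (A.13), $\|Y-Y_j\|_\infty\le\varepsilon_j$.

*The variance when $\theta_j=0$.* On the $i$th stratum, $Y_{j-1}\circ\psi_j$ differs from $Y_{j-1}(z_i)$ by at most $b\Lambda_jh_j$. It does so only on a fraction at most $2bw_j/h_j=2b\eta_j^{-1/\alpha}n_j^{-\kappa}$ of the stratum. Also $s_{n_j}(Y-Y_j)^2\le n_j\varepsilon_j^2\le n_j^{-\kappa}$. Result 4(b) and the triangle inequality therefore give

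$$s_{n_j}(Y)^2\le C\Lambda_j^2\eta_j^{-1/\alpha}n_j^{-\kappa}\qquad\text{when }\theta_j=0 .$$

The numbers $\Lambda_j$ and $\eta_j$ are fixed before $n_j$, and $\rho_n/\Delta_n\to0$. Hence $n_j$ may also be chosen so that

$$\rho_{n_j}\sigma_{n_j}^2(Y)<\ell_j^2\qquad\text{when }\theta_j=0.\tag{A.14}$$

*Comparison of the two values of $\theta_j$.* By the last condition in (A.13), the maps $\psi_{j+1}\circ\cdots\circ\psi_l$ converge uniformly, as $l\to\infty$, to a nonrandom map $\Psi_j$. By the middle condition, $\|\Psi_j(u)-u\|\le r_j$. For $l>j$, the recursion gives

$$Y_l=Y_j\circ\psi_{j+1}\circ\cdots\circ\psi_l+\sum_{t=j+1}^lZ_t^{\theta_t}\circ\psi_{t+1}\circ\cdots\circ\psi_l ,$$

where an empty composition is the identity. Passing to the limit,

$$Y=Z_j^{\theta_j}\circ\Psi_j+F_j,\tag{A.15}$$

where $F_j$ depends only on the stages other than $j$.

Consider sample size $n_j$. Condition on the other stages, on the sites $V_i$ and on the auxiliary randomization. By (A.15), observing $Y$ at $u$ is then equivalent to observing $Z_j^{\theta_j}$ at $\Psi_j(u)$. Thus Result 4(c) applies with $u_i=\Psi_j(V_i)$. Preassigned sites remain preassigned, since $\Psi_j$ is nonrandom.

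The explicit coupling of Result 4 therefore couples the experiments with $\theta_j=0$ and $\theta_j=1$. With probability at least $1-C\eta_j$, they produce the same interval, while their totals differ by at least $2\ell_j-2\varepsilon_j\ge\ell_j$.

Let $q_j(y)=P_y(T\notin J_{n_j})$. By (5.1) and dominated convergence, $\mathrm E[(q_j(Y)-\gamma)_+]\to0$. Hence each of the two experiments has noncoverage probability at most $\gamma+o(1)$. An interval covering both totals has length at least $\ell_j$. Writing $p_j(y)=P_y(|J_{n_j}|^2>\rho_{n_j}\sigma_{n_j}^2)$ and using (A.14), we obtain

$$\liminf_j\mathrm E[p_j(Y)\mid\theta_j=0]\ge1-2\gamma.\tag{A.16}$$

*Selection of a fixed function.* Put $\bar p=\limsup_jp_j(Y)$. By dominated convergence, $\mathrm E[(p_j(Y)-\bar p)_+]\to0$. The variables $1-2\theta_j$ are orthonormal, so Bessel's inequality gives

$$\mathrm E[\bar p\mid\theta_j=0]-\mathrm E[\bar p]=\mathrm E[\bar p\,(1-2\theta_j)]\to0 .$$

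Thus (A.16) implies $\mathrm E[\bar p]\ge1-2\gamma$. Some realization of $Y$ therefore has $\bar p\ge1-2\gamma$, which is (5.2).

**Result 6.** *Let $\widehat v_n$ be an order-conservative estimator using $k_n\le n$ supplementary sites. If $\rho_n\ge1$ and $\liminf_n\rho_n/\Delta_n=0$, then (3.3) holds for some $y\in\mathcal H_\alpha$. Hence (4.1) and (4.2) are necessary. Moreover, for every positive sequence $\rho_n=o(n^\kappa)$, some $y\in\mathcal H_\alpha$ satisfies (2.4) and*

$$\limsup_n\frac{\mathrm B[\widetilde\sigma_n^2]}{\rho_n\sigma_n^2}=\infty .$$

Choose $\lambda_n\ge1$ with $\lambda_n\to\infty$ and $\liminf_n\lambda_n\rho_n/\Delta_n=0$. Since $\widehat T_n-T=O_P(\sigma_n)$, the interval

$$J_n=\widehat T_n\pm\tfrac12(\lambda_n\widehat v_n)^{1/2}$$

satisfies (5.1) with $\gamma=0$. Result 5, applied to the sequence $\lambda_n\rho_n$, gives (3.3).

Applying this conclusion with $\lambda_n\rho_n$ in place of $\rho_n$ shows that $\widehat v_n$ cannot have inflation at most $\rho_n$. So (4.1) is necessary. A consistent estimator is order-conservative and has inflation at most $1$, so (4.2) is necessary as well.

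For the last assertion we may assume $\rho_n\ge1$. The construction in Result 5 does not involve the interval, and its bounds hold for every realization. Use it with $k_n=0$, with $y_0\ge2$, and with every $\theta_j$ equal to zero. For small $\varepsilon$ it gives a function $y\ge1$ for which, by (A.14),

$$\rho_{n_j}\sigma_{n_j}^2<\ell_j^2=o(n_j^{-2}).$$

This proves (2.4). The assertion on the bias follows because $y\ge1$ and (3.1) imply $\mathrm B[\widetilde\sigma_n^2]\ge n^{-2}$.

**Remark 1.** The subsequence in Result 5 is needed only to keep $y$ fixed. Suppose that $\Delta_n\to\infty$ and that $J_n$ has coverage at least $1-\gamma$ throughout a fixed Hölder neighborhood of $y_0$. Given $\varepsilon'>0$, apply Result 4(c) to the two functions $Y_0\circ\psi_1+Z_1^\theta$, with $n_1=n$ and a small fixed $\eta_1$. For every large $n$, this gives a function $y_n$ in the neighborhood such that

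$$P_{y_n}\bigl(|J_n|^2\ge c\,\Delta_n\sigma_n^2\bigr)\ge1-2\gamma-\varepsilon',$$

where $c>0$ does not depend on $n$.

**Remark 2.** If $y$ is nonconstant and Lipschitz, (A.4) gives $\liminf_ns_n>0$, as asserted by BFM for this case. The proof of (A.1) with $\alpha=1$ then gives $\mathrm E[R]=O(s_n^2)$. Hence, for $1\le k\le n$, the estimator (4.3) has relative variance $O(1/k)$, and any sequence $k_n\to\infty$ makes it ratio-consistent at $y$.
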